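\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\def\calD{{\cal D}}
\def\calL{{\cal L}}
\def\oo{{\bf o}}
\def\link#1#2{\langle #1,#2\rangle}
\def\myparagraph#1{\medskip\noindent{\bf #1~~}}

\title{Potts model, stable metric relaxations\\ and the optimality of Kovtun's method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kovtun's method finds part of an optimal labeling of a Potts energy with $k$ labels. Gridchyn and Kolmogorov showed that it amounts to relaxing the label set to a star. We ask whether another space of relaxed labels could do better. Consider any term-by-term relaxation in which the interaction becomes a semimetric on a finite set, or a metric on a compact space (with continuous terms and a stable rule for reading off labels). We prove that if it guarantees partial optimality, then either it encodes an exact solution of every instance, or every instance has a relaxed minimizer that reveals nothing beyond Kovtun's labels. For $k\ge3$ the second case holds for all such relaxations that are convex and, unless P${}={}$NP, for all that are finite and solvable in polynomial time.

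The theorem extends to every metric interaction without nontrivial gated sets, such as a truncated linear metric with threshold below $k/2$. The best relaxation is then an explicit $k$-submodular function. It gives partial optimality for all metrics and is minimized with $O(\log k)$ maxflow computations. Examples show that neither stability nor the condition on gated sets can be dropped.
\end{abstract}

\section{Introduction}

This paper is about {\em partial optimality}, or {\em persistency}: finding a part of an optimal solution of an NP-hard energy minimization problem. For two labels the standard tool is roof duality~\cite{HHS}. For the Potts model~\cite{BVZ} with $k$ labels there is the method of Kovtun~\cite{Kovtun}.

Gridchyn and Kolmogorov~\cite{GK} showed that Kovtun's method has the same form as roof duality. One adds a label $\oo$ meaning ``unknown'', replaces each term of the energy by a function on the enlarged label set, minimizes the sum, and keeps the labels other than $\oo$. The Potts interaction becomes the metric of a star centered at $\oo$, and $O(\log k)$ maxflow computations suffice. They also introduced {\em $k$-submodular relaxations}, found that the natural one is no stronger than Kovtun's method on Potts energies, and proposed to develop both approaches for more general energies.

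The star is only one of many possible spaces. One could add a relaxed label for each subset of labels, subdivide edges, or use a convex body, and in each case the unary terms could be designed freely. Our main contribution is to show that, under a regularity assumption, none of this helps. A persistent relaxation is either exact on all instances or no stronger than Kovtun's method (Theorem~\ref{th:main}). The assumption is that the relaxed interaction is a semimetric on a finite set, or a metric on a compact space. In the compact case the terms must be continuous, and a label excluded at one point must also be excluded nearby. We do not assume convexity or half-integrality, and the relaxation need not be a lower bound.

Our second contribution is to identify the best relaxation for other energies. For every metric interaction we give a persistent $k$-submodular function that the algorithm of~\cite{GK} can minimize. With arbitrary unary terms, it is optimal in the above sense exactly when the metric has no nontrivial gated sets. The construction also covers higher-order Potts terms, permutation constraints and roof duality.

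The idea of the proof is to ask which true labels can occur at a given relaxed point. We show that they form a gated set, which for the Potts metric means one label or all labels. A point of the first kind has a nearest point of the second kind, and this single exit has to serve all alternative labels at once. As a result every term is charged its own worst case, which is Kovtun's rule.

\myparagraph{Other related work}
The closest result in spirit is that of Rodr\'iguez-Heck et al.~\cite{RSWW}. Among LP formulations of the stable set problem satisfying three natural conditions, only the edge relaxation and the exact formulation are persistent. For two labels, Kolmogorov~\cite{Kol} characterized totally half-integral relaxations by bisubmodularity. Iwata, Wahlstr\"om and Yoshida~\cite{IWY} defined persistent relaxations on arbitrary finite label sets and used $k$-submodular ones in parameterized algorithms. Hirai and Iwamasa~\cite{HI} determined which hard constraints admit $k$-submodular relaxations. Hirai~\cite{Hirai} obtained persistency on a class of graphs by using gated sets as relaxed labels. Our Lemma~\ref{lem:gated} shows that gated sets cannot be avoided.

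Kovtun's method can be improved by other means. The LP-based methods of~\cite{Shekhovtsov,Swoboda}, building on~\cite{SH}, choose a test labeling and solve linear programs that depend on it. They are not term-by-term relaxations, and neither is the repeated application of Kovtun's method. Our theorem does not apply to them. It also does not apply to MQPBO~\cite{MQPBO}, whose relaxed Potts term is not a semimetric.

\section{Preliminaries}\label{sec:prelim}

Let $\calL$ be a set of $k\ge2$ labels with a metric $d$. The {\em Potts metric} is $d(a,b)=[a\ne b]$, where $[\cdot]$ is $1$ if its argument holds and $0$ otherwise. A {\em language} $\Gamma$ is a set of functions $f:\calL^r\to\mathbb R$ of various arities $r$. We always assume that $\Gamma$ contains $d$ and the unary functions $d(\cdot,a)$, $a\in\calL$. An {\em energy} on a finite set of nodes $V$ is a sum
\begin{equation}
F(x)=\sum_t w_t f_t(x_t),\qquad x\in\calL^V,
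\end{equation}
where $w_t\ge0$, $f_t\in\Gamma$, and $x_t$ is the restriction of $x$ to a tuple of distinct nodes. Several terms may act on the same nodes. A term with $f_t=d$ is called an {\em edge}. The main example is the {\em metric energy}
\begin{equation}
F(x)=\sum_{i\in V}f_i(x_i)+\sum_{\{i,j\}\in E}\lambda_{ij}\,d(x_i,x_j).
\label{eq:metric}
\end{equation}
We write $x^{i\leftarrow b}$ for $x$ with coordinate $i$ replaced by $b$. Maps between label sets act on labelings component-wise.

\begin{defn}
A {\em relaxation} of $\Gamma$ consists of a nonempty set $X$, a function $\tilde f:X^r\to\mathbb R$ for each $f\in\Gamma$ of arity $r$, and a {\em read-out} $\Lambda(y)\subseteq\calL$ for each $y\in X$. We write $\tilde F=\sum_t w_t\tilde f_t$.
\begin{itemize}
\item It is {\em persistent} if for every energy $F$ and every minimizer $y$ of $\tilde F$, some minimizer $x$ of $F$ satisfies $x_i\in\Lambda(y_i)$ for all $i$.
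\item It is {\em exact} if there are $C\subseteq X$ and $\kappa:C\to\calL$ such that every $\tilde F$ has a minimizer in $C^V$, and $\kappa$ maps each such minimizer to a minimizer of $F$.
\item It is {\em regular} if one of the following holds.
\begin{itemize}
\item[\rm(R1)] $X$ is finite and $\tilde d$ is a {\em semimetric}: it is symmetric, zero on the diagonal and positive elsewhere.
\item[\rm(R2)] $\tilde d$ is a metric in which $X$ is compact and all $\tilde f$ are continuous, and the read-out is {\em stable}: the set $\{y\mid b\in\Lambda(y)\}$ is closed for each $b\in\calL$.
\end{itemize}
\end{itemize}
\end{defn}

Thus a relaxation may fix the label of a node, exclude some of its labels, or say nothing about it. Our condition on $d$ uses the following standard notion~\cite{DS}.

\begin{defn}
A set $S\subseteq\calL$ is {\em gated} if every $a\in\calL$ has a {\em gate} $a'\in S$ with $d(a,b)=d(a,a')+d(a',b)$ for all $b\in S$. We call $d$ {\em gate-free} if its only gated sets are $\calL$ and the singletons.
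\end{defn}

If the triangle inequality is strict for all triples of distinct labels, then $d$ is gate-free. This covers the Potts metric. Truncated linear metrics are treated in section~\ref{sec:cases}.

We now construct the relaxation that will turn out to be the best one. Let $\calD=\calL\cup\{\oo\}$, and view $p\in\calD^r$ as a partial labeling. We say that $x\in\calL^r$ {\em completes} $p$ if $x_j=p_j$ whenever $p_j\ne\oo$. To {\em erase} a coordinate means to set it to $\oo$.

\begin{defn}
For $f:\calL^r\to\mathbb R$ and $p\in\calD^r$ with $p_i\ne\oo$, the {\em worst-case slope} is
\begin{equation}
\sigma_if(p)=\min\left\{\frac{f(x^{i\leftarrow b})-f(x)}{d(p_i,b)}\ \Big|\ x\mbox{ completes }p,\ b\in\calL-\{p_i\}\right\}.
\label{eq:slope}
\end{equation}
A function $g:\calD^r\to\mathbb R$ is a {\em potential} of $f$ if $g(p^{i\leftarrow\oo})-g(p)=\sigma_if(p)$ for all such $p$ and $i$. If every term $f_t$ of $F$ has a potential $g_t$, we write $G=\sum_tw_tg_t$.
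\end{defn}

A potential need not exist, but it is unique up to a constant when it does. Let $s$ be the metric on $\calD$ of the star with center $\oo$ and edges of unit length.

\begin{prop}\label{prop:examples}
{\rm(a)} For any metric $d$, the potential of $d$ is $s$, and a unary function $f$ has the potential
\begin{equation}
g(\oo)=0,\qquad g(a)=\max_{b\in\calL-\{a\}}\frac{f(a)-f(b)}{d(a,b)}.
\label{eq:unary}
\end{equation}
{\rm(b)} For the Potts metric, the following also have potentials: $[x_2\ne\pi(x_1)]$ for a permutation $\pi$ of $\calL$; the clause $[x_1\ne a][x_2\ne b]$; and the higher-order Potts term $[x_1,\ldots,x_r\mbox{ are not all equal}\,]$.
\end{prop}

For the metric energy~\eqref{eq:metric} we obtain
\begin{equation}
G(p)=\sum_{i\in V}g_i(p_i)+\sum_{\{i,j\}\in E}\lambda_{ij}\,s(p_i,p_j).
\label{eq:G}
\end{equation}
By~\eqref{eq:unary}, $g_i(a)+g_i(b)\ge2g_i(\oo)$ for distinct $a,b\in\calL$. Functions~\eqref{eq:G} with this property can be minimized with $O(\log k)$ maxflow computations on graphs of the size of $(V,E)$ \cite[sections 3 and 4]{GK}. Computing~\eqref{eq:unary} takes $O(k^2)$ operations per node. For the Potts metric $g_i(a)=f_i(a)-\min_{b\ne a}f_i(b)$, and~\eqref{eq:G} is the function by which~\cite{GK} represents Kovtun's method.

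For $a,b\in\calD$ let $a\sqcap b=a$ if $a=b$, and $a\sqcap b=\oo$ otherwise. Let $a\sqcup a=a\sqcup\oo=\oo\sqcup a=a$, and let $a\sqcup b=\oo$ for distinct $a,b\in\calL$. A function $G$ is {\em $k$-submodular}~\cite{HK} if $G(p\sqcap q)+G(p\sqcup q)\le G(p)+G(q)$ for all $p,q$.

\begin{thm}\label{th:persistent}
Let $d$ be any metric, and let $F$ be an energy whose terms have potentials. \\
{\rm(a)} $G$ is $k$-submodular. \\
{\rm(b)} Let $p$ minimize $G$. If $x^p$ is obtained from $x\in\calL^V$ by setting $x^p_i=p_i$ wherever $p_i\ne\oo$, then $F(x^p)\le F(x)$.
\end{thm}

When the unary terms only fix terminals, part (b) for~\eqref{eq:metric} is the known persistency of minimum isolating cuts~\cite{Dahlhaus,RW}.

If all functions of $\Gamma$ have potentials, then these potentials form a regular persistent relaxation, with $X=\calD$, $\Lambda(a)=\{a\}$ and $\Lambda(\oo)=\calL$. Our main result says that only an exact relaxation can improve on it.

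\begin{thm}\label{th:main}
Let $d$ be gate-free, and consider a regular persistent relaxation of $\Gamma$ that is not exact. Let $F$ be an energy whose terms have potentials. Then $\tilde F$ has a minimizer $z$ and $G$ has a minimizer $p$ such that
$$
p_i\in\Lambda(z_i)\qquad\mbox{for every node $i$ with }\Lambda(z_i)\ne\calL.
$$
\end{thm}

In words, wherever $z$ excludes even one label, $p$ assigns a label, and the two are consistent. If $\tilde F$ has several minimizers, the theorem speaks about one of them. For finite relaxations of the usual kind it holds for all of them (Theorem~\ref{th:standard}).

The exceptional case does not occur for the relaxations one can use. Call a relaxation {\em convex} if $X$ is a convex set and all $\tilde f$ are convex. Call it {\em LP-solvable} if $X$ is finite and the basic LP relaxation of every $\tilde F$ has value $\min\tilde F$. This LP assigns a distribution to each node and each term, with consistent marginals. Relaxations with $k$-submodular terms are LP-solvable~\cite{TZ}.

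\begin{prop}\label{prop:notexact}
Let $k\ge3$, let $d$ be gate-free, and let $\Gamma$ contain all unary functions. \\
{\rm(a)} A convex or LP-solvable relaxation is not exact. \\
{\rm(b)} If $d$ is rational and an exact relaxation satisfies {\rm(R1)}, then finding a minimizer of $\tilde F$ is NP-hard.
\end{prop}

Section~\ref{sec:structure} determines the structure of persistent relaxations and proves Theorems~\ref{th:persistent} and~\ref{th:main}. Section~\ref{sec:cases} proves the two propositions. Section~\ref{sec:ksub} draws consequences for the framework of~\cite{IWY}, and section~\ref{sec:examples} shows that two of the assumptions are necessary.

\section{Structure of persistent relaxations}\label{sec:structure}

The following theorem holds for every language, whether or not its functions have potentials.

\begin{thm}\label{th:structure}
Let $d$ be gate-free, and consider a regular persistent relaxation of $\Gamma$ that is not exact. There are a set $C\subseteq X$ and a map $\ell:C\to\calD$ with the following properties. \\
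{\rm(a)} Every $\tilde F$ has a minimizer in $C^V$. \\
{\rm(b)} If $\ell(c)=\oo$ then $\Lambda(c)=\calL$. Otherwise $\ell(c)\in\Lambda(c)$. \\
{\rm(c)} Each $c\in C$ with $\ell(c)\ne\oo$ has an {\em exit} $m(c)\in C$ with $\ell(m(c))=\oo$ and a {\em depth} $\rho(c)>0$, such that
\begin{equation}
\tilde f(z^{i\leftarrow m(z_i)})-\tilde f(z)\le\rho(z_i)\,\sigma_if(\ell(z))
\label{eq:exit}
\end{equation}
for all $f\in\Gamma$, all $z\in C^r$ and all $i$ with $\ell(z_i)\ne\oo$.
\end{thm}

Fix a regular persistent relaxation. In case (R2) put $\delta=\tilde d$. In case (R1) let $\delta$ be the shortest-path metric on $X$ with edge lengths $\tilde d$. In both cases $(X,\delta)$ is a compact metric space, the functions $\tilde f$ are continuous, and the read-out is stable.

A {\em gadget} is an energy $K$ whose nodes are divided into {\em ports} and {\em free} nodes. Suppose that each port is given a pair $(c,b)\in X\times\calL$. The {\em original problem} is to minimize $K$ with each port fixed to its $b$. The {\em relaxed problem} is to minimize $\tilde K$ with each port fixed to its $c$. Persistency does not apply directly to such problems. Our first step is to find a set of pairs for which it does.

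\begin{lemma}\label{lem:pairs}
There is a closed set $P\subseteq X\times\calL$, with $b\in\Lambda(c)$ for all $(c,b)\in P$, that has the following property. If the ports of a gadget are given pairs from $P$, then the relaxed problem has a minimizer $z$ and the original problem has a minimizer $x$ such that $(z_v,x_v)\in P$ for all nodes $v$.
\end{lemma}
\begin{proof}
We build an infinite set of nodes $I$ in rounds $1,2,\ldots$, starting from the empty set. In each round, for every gadget and every injective map of its ports to the nodes of earlier rounds, we attach a copy of the gadget with new free nodes. Each node of $I$ is thus a free node of exactly one copy.

For a copy $K$, let $Z_K$ be the set of $(z,x)\in X^I\times\calL^I$ satisfying three conditions:
\begin{itemize}
\item $x_v\in\Lambda(z_v)$ for the free nodes $v$ of $K$;
\item $z$ minimizes $\tilde K$, given its values on the ports of $K$;
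\item $x$ minimizes $K$, given its values on the ports of $K$.
\end{itemize}
By continuity and stability, $Z_K$ is closed in the product topology.

We claim that any finitely many of these sets intersect. Enlarge the given finite family of copies so that each of its ports is a free node of one of its members. The family stays finite, since ports come from earlier rounds. List it as $K_1,\ldots,K_n$ in order of creation, and put $F_\epsilon=\sum_j\epsilon^jK_j$ for $0<\epsilon<1$. Take a minimizer $z^\epsilon$ of $\tilde F_\epsilon$. By persistency $F_\epsilon$ has a minimizer $x^\epsilon$ with $x^\epsilon_v\in\Lambda(z^\epsilon_v)$ for all its nodes. The free nodes of $K_j$ do not occur in $K_1,\ldots,K_{j-1}$, and all terms are bounded. Hence changing these nodes can decrease $\tilde K_j(z^\epsilon)$ or $K_j(x^\epsilon)$ only by $O(\epsilon)$. A limit point of $(z^\epsilon,x^\epsilon)$ as $\epsilon\to0$, extended arbitrarily to $I$, therefore lies in every $Z_{K_j}$. This proves the claim.

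By Tychonoff's theorem some $(z,x)$ lies in all the sets $Z_K$. Let $P_0=\{(z_v,x_v)\mid v\in I\}$. For the gadget consisting of one edge from a port to a free node, the free node carries the same pair as the port. So each pair of $P_0$ is carried by infinitely many nodes, and any finite list of pairs from $P_0$ is carried by distinct nodes. Every gadget with that many ports was attached to those nodes in some round. Thus $P_0$ has the required property.

Let $P$ be the closure of $P_0$. Stability gives $b\in\Lambda(c)$ on $P$. Given port pairs in $P$, approximate them by pairs in $P_0$ and take a limit point of the corresponding minimizers. By continuity it consists of minimizers for the given port pairs, and its pairs lie in $P$.
\end{proof}

Let $C$ be the projection of $P$ to $X$. For $c\in C$ put $A(c)=\{b\mid(c,b)\in P\}$, so that $\emptyset\ne A(c)\subseteq\Lambda(c)$. Every label $b$ lies in some $A(c)$, as the one-node gadget $d(\cdot,b)$ shows. From now on all ports carry pairs from $P$.

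We also allow gadgets to contain {\em links}. A link is a pairwise term with cost $d$ in the original problem and cost $\delta$ in the relaxed problem. In case (R2) it is an edge. In case (R1) it is a path of $|X|$ edges whose inner nodes are minimized out. Lemma~\ref{lem:pairs} therefore remains valid for gadgets with links. We write $\link cb$ for a link from a free node to a new port with the pair $(c,b)$.

\begin{lemma}\label{lem:transfer}
The relaxed problem of a gadget has a minimizer with all values in $C$. For every such minimizer $z$, the original problem has a minimizer $x$ with $x_v\in A(z_v)$ for all $v$.
\end{lemma}
\begin{proof}
The first claim is contained in Lemma~\ref{lem:pairs}. For the second, add at each free node $v$ the term $\epsilon\link{z_v}{b_v}$, with some $b_v\in A(z_v)$. Now $z$ is the only minimizer of the relaxed problem. For small $\epsilon>0$, every minimizer of the new original problem minimizes the old one. Apply Lemma~\ref{lem:pairs}.
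\end{proof}

\begin{lemma}\label{lem:gated}
For any metric $d$ and any $c\in C$, the set $A(c)$ is gated.
\end{lemma}
\begin{proof}
Let $a\in\calL$, and choose $c'$ with $a\in A(c')$. Consider the gadget with one free node
$$
\sum_{b\in A(c)}\big(\link cb+\link{c'}a\big).
$$
By the triangle inequality, $c$ minimizes the relaxed problem. So the original problem has a minimizer $a'\in A(c)$. Comparing $a'$ with $a$ gives
$$
\sum_{b\in A(c)}\big(d(b,a')+d(a',a)\big)\le\sum_{b\in A(c)}d(b,a).
$$
The reverse inequality holds for each $b$ separately. Hence equality holds for each $b$, and $a'$ is a gate of $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:structure}]
Since $d$ is gate-free, each $A(c)$ is a singleton or equals $\calL$. Put $\ell(c)=a$ if $A(c)=\{a\}$, and $\ell(c)=\oo$ if $A(c)=\calL$. Parts (a) and (b) follow from Lemma~\ref{lem:transfer} and from $A(c)\subseteq\Lambda(c)$. If $\ell$ never took the value $\oo$, then Lemma~\ref{lem:transfer} would show that the relaxation is exact, with $\kappa=\ell$. So there is $c^\circ\in C$ with $\ell(c^\circ)=\oo$.

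To prove (c), fix $c$ with $\ell(c)=a\in\calL$. The set
$$
W=\{y\in C\mid\ell(y)\ne a\}=\bigcup_{b\ne a}\{y\mid(y,b)\in P\}
$$
is closed, contains $c^\circ$ and does not contain $c$. Let $m=m(c)$ be a point of $W$ nearest to $c$, and let $\rho=\rho(c)=\delta(c,m)>0$. For $y,c'\in X$ define the detour
$$
e(y,c')=\delta(c,y)+\delta(y,c')-\delta(c,c')\ge0.
$$
The choice of $m$ gives
\begin{equation}
e(y,m)\ge\delta(y,m)\qquad\forall y\in W.
\label{eq:detour}
\end{equation}

\noindent{\bf Step 1: $\ell(m)=\oo$.}
Suppose instead that $\ell(m)=b\in\calL-\{a\}$. For $0<\tau<1$ consider the gadget with one free node
$$
(2-\tau)\link ca+\link mb+\link{c^\circ}b.
$$
Its original cost is $(2-\tau)\big(d(a,\cdot)+d(\cdot,b)\big)+\tau d(\cdot,b)$, whose only minimizer is $b$. By Lemma~\ref{lem:transfer} the relaxed problem has a minimizer $y\in W$. Comparing $y$ with $c$ gives
$$
e(y,m)+e(y,c^\circ)\le\tau\,\delta(c,y).
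$$
Let $\tau\to0$. Then $y\to m$ by~\eqref{eq:detour}, and so $e(m,c^\circ)=0$. This means that $m$ minimizes the relaxed problem of the gadget $\link ca+\link{c^\circ}a$. The only minimizer of its original problem is $a$. Lemma~\ref{lem:transfer} gives $a\in A(m)=\{b\}$, a contradiction.

\smallskip
\noindent{\bf Step 2: inequality~\eqref{eq:exit}.}
Let $z\in C^r$ with $z_i=c$. Let $x$ and $b$ attain the minimum $\sigma=\sigma_if(\ell(z))$ in~\eqref{eq:slope}. Since $x$ completes $\ell(z)$, all pairs $(z_j,x_j)$ lie in $P$. By Step 1, so does $(m,b)$.

Fix $\theta>\sigma$ and take $M>|\theta|$. Form a gadget from the term $f$, with a free node in position $i$ and ports $(z_j,x_j)$ in the other positions. At the free node add
$$
(M-\theta)\link ca+M\link mb.
$$
In the original problem, the cost of $b$ minus the cost of $a$ is $(\sigma-\theta)\,d(a,b)<0$. So $a$ is not a minimizer, and by Lemma~\ref{lem:transfer} the relaxed problem has a minimizer $y\in W$. Comparing $y$ with $c$ gives
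$$
\tilde f(z^{i\leftarrow y})-\theta\,\delta(c,y)+M\,e(y,m)\le\tilde f(z).
$$
Let $M\to\infty$. Since $\tilde f$ and $\delta$ are bounded, $e(y,m)\to0$, and so $y\to m$ by~\eqref{eq:detour}. Dropping the nonnegative term $M\,e(y,m)$ and passing to the limit yields $\tilde f(z^{i\leftarrow m})-\tilde f(z)\le\theta\rho$. Finally, let $\theta$ decrease to $\sigma$.
\end{proof}

\subsection{Proof of Theorems~\ref{th:persistent} and~\ref{th:main}}

Both proofs erase labels one at a time and sum by parts. Given $p\in\calD^V$ and distinct nodes $i_1,\ldots,i_n$ labeled by $p$, let $p^j$ be $p$ with $i_1,\ldots,i_j$ erased. By the definition of a potential, $G(p^j)-G(p^{j-1})$ is the weighted sum of the worst-case slopes at $p^{j-1}$ of the terms containing $i_j$.

\myparagraph{Theorem~\ref{th:persistent}(a)}
Ward and \v{Z}ivn\'y~\cite{WZ} proved that $g:\calD^r\to\mathbb R$ is $k$-submodular iff its increments $\Delta_{i,a}(p)=g(p^{i\leftarrow a})-g(p)$, defined for $p_i=\oo$, satisfy two conditions. They must not increase when other coordinates of $p$ are changed from $\oo$ to labels, and $\Delta_{i,a}(p)+\Delta_{i,b}(p)\ge0$ must hold for $a\ne b$.

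For a potential of $f$ we have $\Delta_{i,a}(p)=-\sigma_if(p^{i\leftarrow a})$. Labeling more coordinates shrinks the set of completions in~\eqref{eq:slope}, which gives the first condition. For the second, fix any completion of the other coordinates. The slopes from $a$ to $b$ and from $b$ to $a$ sum to zero, so the two worst-case slopes sum to at most zero. Thus each $g_t$ is $k$-submodular, and so is $G$.\qed

\myparagraph{Theorem~\ref{th:persistent}(b)}
List the nodes with $p_i\notin\{\oo,x_i\}$ as $i_1,\ldots,i_n$, so that the numbers $r_j=d(p_{i_j},x_{i_j})$ are non-increasing. Put $r_{n+1}=0$. Starting from $x^p$, restore the labels of $x$ in this order. Before step $j$ the current labeling completes $p^{j-1}$. By~\eqref{eq:slope}, this step changes $F$ by at least $r_j\big(G(p^j)-G(p^{j-1})\big)$. Hence
$$
F(x)-F(x^p)\ge\sum_{j=1}^nr_j\big(G(p^j)-G(p^{j-1})\big)=\sum_{j=1}^n(r_j-r_{j+1})\big(G(p^j)-G(p)\big).
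$$
The last sum is nonnegative because $p$ minimizes $G$.\qed

\myparagraph{Theorem~\ref{th:main}}
Apply Theorem~\ref{th:structure}. Take a minimizer $z\in C^V$ of $\tilde F$, and let $q=\ell(z)$. We first show that erasing labels of $q$ cannot decrease $G$.

Suppose it can. Choose a set $\{i_1,\ldots,i_n\}$ of labeled nodes whose erasure gives the smallest value of $G$. Order it so that the depths $\rho_j=\rho(z_{i_j})$ are non-decreasing, and put $\rho_0=0$. Move these nodes to their exits one at a time, obtaining $z=z^0,z^1,\ldots,z^n$. Then $\ell(z^j)=q^j$. Summing~\eqref{eq:exit} over all terms and steps gives
\begin{align*}
\tilde F(z^n)-\tilde F(z)&\le\sum_{j=1}^n\rho_j\big(G(q^j)-G(q^{j-1})\big)\\
&=\sum_{j=1}^n(\rho_j-\rho_{j-1})\big(G(q^n)-G(q^{j-1})\big).
\end{align*}
By the choice of the set, every summand of the last sum is at most zero. The first is negative, since $\rho_1>0$ and $G(q^n)<G(q)$. This contradicts the minimality of $z$.

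Now let $p$ be any minimizer of $G$. The partial labeling $p\sqcap q$ is obtained from $q$ by erasing labels, so $G(p\sqcap q)\ge G(q)$. By $k$-submodularity, $p\sqcup q$ is also a minimizer. As in~\cite{GK,Kol} we apply this twice. The minimizer $(p\sqcup q)\sqcup q$ agrees with $q$ on all nodes labeled by $q$. If $\Lambda(z_i)\ne\calL$, then $q_i\in\Lambda(z_i)$ by Theorem~\ref{th:structure}(b), so this minimizer is as required.\qed

\myparagraph{Remark 1}
One may prefer to allow at most one unary term per node, as in~\eqref{eq:metric}. Theorem~\ref{th:main} remains true if all definitions and the conclusion are restricted to such energies. In Lemma~\ref{lem:pairs} one then uses only gadgets with no unary terms on ports and at most one on each free node. The proof needs no others.

\section{Special cases}\label{sec:cases}

\myparagraph{Truncated linear metrics}
Let $\calL=\{1,\ldots,k\}$ and $d(a,b)=\min\{|a-b|,T\}$ with $0<T<k/2$. We claim that $d$ is gate-free. For $T\le1$ it is a multiple of the Potts metric, so let $T>1$.

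Suppose that $S$ is gated with $2\le|S|<k$, and put $l=\min S$, $r=\max S$. Let $a\notin S$ have gate $a'$, and let $b\in S-\{a'\}$. The positive numbers $d(a,a')$ and $d(a',b)$ sum to $d(a,b)\le T$, so neither is truncated. Hence $a'$ lies between $a$ and $b$, and $|a-b|\le T$. It follows that $S=\{l,\ldots,r\}$ and that every label outside $S$ is within $T$ of both $l$ and $r$. If $l=1$ or $r=k$, this gives $k\le T+1\le2T$. Otherwise $k\le(k-l)+(r-1)\le2T$. Both contradict $T<k/2$.

\myparagraph{Proof of Proposition~\ref{prop:examples}}
(a) Formula~\eqref{eq:unary} restates the definition. For the term $d$ we have $\sigma_1d(a,a)=1$. If $p_2\ne a$, the triangle inequality gives $\sigma_1d(a,p_2)\ge-1$. Equality is attained by a completion with $x_2\ne a$ and the choice $b=x_2$. In both cases the slope equals $s(\oo,p_2)-s(a,p_2)$.

(b) The permutation term is a relabeled edge. Its potential is $s(\pi(p_1),p_2)$, where $\pi(\oo)=\oo$.

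For the clause, let $t_1$ be $1$, $0$ or $-1$ according as $p_1$ is $a$, $\oo$ or another label. Define $t_2$ from $p_2$ and $b$ in the same way. The slope in the first coordinate is $[t_2=-1]$ if $t_1=1$, and $-[t_2\ne1]$ if $t_1=-1$. The second coordinate is symmetric. These are the differences of $g=\max\{0,-t_1-t_2\}$.

For the higher-order term, let $g(p)=0$ if all $p_j$ are equal, $g(p)=2$ if $p$ contains two distinct labels of $\calL$, and $g(p)=1$ otherwise. Let $p_i=a\in\calL$ and $r\ge2$. The slope $\sigma_i$ is $1$ if all other coordinates equal $a$. It is $-1$ if they all lie in $\{b,\oo\}$ for some label $b\ne a$. It is $0$ in the remaining cases. Each time it equals $g(p^{i\leftarrow\oo})-g(p)$.\qed

\medskip
For $k=2$ every pairwise energy is a sum of unary terms and clauses. Reading $\oo$ as $\frac12$, the function $G/2$ is then the roof duality relaxation, up to a constant.

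\myparagraph{Proof of Proposition~\ref{prop:notexact}}
We first express Max-Cut. Let $a,b$ be a closest pair of labels. The set $\{a,b\}$ is not gated, so some label $c$ has no gate in it. This makes two of the triangle inequalities on $a,b,c$ strict, and the third is strict by the choice of $a,b$. On these three labels we can therefore write $d(x,y)=r_x+r_y-2r_x[x=y]$ with $r_a,r_b,r_c>0$.

Large unary terms restrict nodes to lists of two labels. Take two nodes with lists $\{a,b\}$ and $\{a,c\}$. An edge of weight $1/r_a$, together with suitable unary terms, has cost
$$
[x=a]+[y=a]-2[x=a][y=a].
$$
This is $0$ if both or neither of the nodes take their common label, and $1$ otherwise. Join four nodes with lists $\{a,b\},\{a,c\},\{b,c\},\{a,b\}$ into a path in this way. After minimizing over the inner nodes, the path costs $1$ if its ends are equal and $0$ otherwise. Replacing each edge of a graph by such a path expresses Max-Cut.

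(a) We use a standard covering argument (see e.g.~\cite{RT}). Let $F$ and $F_2$ be the energies obtained from a triangle and from a hexagon. Then $\min F=1$, $\min F_2=0$, and $F_2$ is a double cover of $F$. Average a minimizer of $\tilde F_2$ over the two copies of each node and term. This gives a labeling for $\tilde F$ in the convex case, and a solution of the basic LP in the LP-solvable case. Its value is at most $\frac12\min\tilde F_2$, so $\min\tilde F_2\ge2\min\tilde F$. Hence a minimizer of $\tilde F$, copied to both sheets, minimizes $\tilde F_2$.

If the relaxation were exact, we could take this minimizer in $C^V$ and apply $\kappa$. We would get a minimizer of $F_2$ that is the same on both sheets. Such a labeling has value at least $2\min F=2$, a contradiction.

(b) We claim that some map $\pi:X\to C$ sends minimizers to minimizers for every $\tilde F$. Otherwise choose, for each of the finitely many $\pi$, an energy $F_\pi$ and a minimizer $y^\pi$ of $\tilde F_\pi$ such that $\pi(y^\pi)$ is not a minimizer. Take the disjoint union of these energies, with the labeling $y=(y^\pi)_\pi$. Add an edge between every two nodes on which $y$ agrees. Then $y$ minimizes every $\tilde F_\pi$ and every new edge, so all minimizers of the relaxed sum do the same. A minimizer with values in $C$ thus has the form $\pi(y)$ for some $\pi:X\to C$, and $\pi(y^\pi)$ minimizes $\tilde F_\pi$. This contradiction proves the claim.

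The fixed map $\kappa\circ\pi$ now turns any minimizer of $\tilde F$ into a minimizer of $F$, and so solves Max-Cut.\qed

\section{Relation to $k$-submodular relaxations}\label{sec:ksub}

The $k$-submodular relaxations of~\cite{GK} and the discrete relaxations of~\cite{IWY} extend the energy to a larger finite label set. Call a relaxation {\em standard} if it satisfies (R1) and the following conditions:
\begin{itemize}
\item $\calL\subseteq X$, and $\tilde f=f$ on $\calL^r$ for all $f\in\Gamma$;
\item $\Lambda(a)=\{a\}$ for $a\in\calL$, and $\Lambda(y)=\calL$ for $y\notin\calL$;
\item for each $a\in\calL$, the relaxation of $d(\cdot,a)$ is minimized only at $a$.
\end{itemize}
The {\em dual discriminator} is the operation $\vartheta:\calL^3\to\calL$ with $\vartheta(a,b,c)=a$ if $a=b$, and $\vartheta(a,b,c)=c$ otherwise.

\begin{thm}\label{th:standard}
Let $d$ be gate-free, and consider a standard persistent relaxation that is not exact. \\
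{\rm(a)} Suppose that the terms of $F$ have potentials. For every minimizer $y$ of $\tilde F$, some minimizer $p$ of $G$ satisfies $p_i=y_i$ whenever $y_i\in\calL$. \\
{\rm(b)} Let $F$ be any energy with $\min\tilde F=\min F$. Then the set of minimizers of $F$ is closed under $\vartheta$.
\end{thm}
\begin{proof}
(a) Add to $F$ the unary terms $\epsilon\,d(\cdot,y_i)$ at the nodes with $y_i\in\calL$. Every minimizer of the new relaxed energy agrees with $y$ on these nodes. By Theorem~\ref{th:main}, so does some minimizer $p$ of the new function $G$. For small $\epsilon>0$, this $p$ also minimizes the old one.

(b) We use the notation of section~\ref{sec:structure}. The energy $d(\cdot,a)$ shows that $a\in C$ for each $a\in\calL$, and $A(a)\subseteq\Lambda(a)$ gives $A(a)=\{a\}$. Let $x,x',x''$ minimize $F$, and let $U=\{i\mid x_i\ne x'_i\}$. Define $z$ by $z_i=m(x_i)$ for $i\in U$ and $z_i=x_i$ otherwise.

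We first show that $z$ minimizes $\tilde F$. Turn $F$ into a gadget by making each $i\notin U$ a port with the pair $(x_i,x_i)$. At each $i\in U$ add
$$
M\link{x_i}{x_i}+(M+\tau)\link{z_i}{x'_i},\qquad\tau>0.
$$
The only minimizer of the original problem is $x'$. So the relaxed problem has a minimizer $y\in C^V$ with $\ell(y_i)\ne x_i$ for all $i\in U$. As $X$ is finite, for large $M$ each such $y_i$ lies on a shortest path from $x_i$ to $z_i$. Then $y=z$ by~\eqref{eq:detour}. Comparing $z$ with $x$ gives $\tilde F(z)\le\tilde F(x)+\tau\sum_{i\in U}\rho(x_i)$. Since $\tau$ is arbitrary and $\tilde F(x)=\min F=\min\tilde F$, the claim follows.

Next consider $F$ with all its nodes free, and add $\link{z_i}{x''_i}$ at each $i\in U$. The labeling $z$ minimizes the relaxed problem. The minimizers of the original problem are the minimizers of $F$ that agree with $x''$ on $U$. By Lemma~\ref{lem:transfer}, one of them agrees with $x$ outside $U$. This labeling is $\vartheta(x,x',x'')$.
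\end{proof}

Part (a) extends the comparison made in~\cite{GK} from one $k$-submodular relaxation of the Potts energy to all standard persistent relaxations that are not exact.

Part (b) limits the approach of~\cite{IWY}, where relaxations must preserve the minimum of each term. There, $k$-submodular relaxations are given for soft versions of unary constraints, permutations, and clauses $(x_1=a)\vee(x_2=b)$. Every relation closed under $\vartheta$ is a conjunction of such constraints~\cite{CCJ,JCG}. So if the language contains soft equality and constants, a standard persistent relaxation that is not exact cannot handle any further relation, however many relaxed labels it uses.

\section{Necessity of the assumptions}\label{sec:examples}

In this section $\Gamma$ consists of $d$ and all unary functions.

\begin{prop}
The conclusion of Theorem~\ref{th:main} fails for every metric that is not gate-free.
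\end{prop}
\begin{proof}
Let $S$ be gated with $2\le|S|<k$, and write $b'$ for the gate of $b$. Take $X=\{0,1\}$ with $\tilde d(y_1,y_2)=|y_1-y_2|$, $\Lambda(0)=\calL$ and $\Lambda(1)=S$. For unary $f$ put
$$
\tilde f(0)=0,\qquad\tilde f(1)=\max_{b\notin S}\frac{f(b')-f(b)}{d(b,b')}.
$$
This relaxation is regular. It is not exact, because $|X|<k$.

To prove persistency, let $y$ minimize $\tilde F$ and let $U=\{i\mid y_i=1\}$. Given $x$, obtain $x^*$ by replacing $x_i$ with its gate for each $i\in U$, and put $t_i=d(x_i,x_i^*)$. For $i,j\in U$ we have
$$
t_i+d(x^*_i,x^*_j)=d(x_i,x^*_j)\le d(x_i,x_j)+t_j,
$$
and by symmetry $d(x_i,x_j)-d(x_i^*,x_j^*)\ge|t_i-t_j|$. For $i\in U$ and $j\notin U$ this difference is at least $-t_i$. A unary term at $i\in U$ satisfies $f(x_i)-f(x_i^*)\ge-t_i\tilde f(1)$. Let $y^\theta$ be $y$ with all nodes having $t_i>\theta$ set to $0$. Summing these inequalities gives
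$$
F(x)-F(x^*)\ge\int_0^\infty\big(\tilde F(y^\theta)-\tilde F(y)\big)\,d\theta\ge0.
$$

Now let $a$ be the gate of some label outside $S$. Put $\varphi(b)=d(a,b')$ and $h(b)=d(b',b)$, so that $d(a,b)=\varphi(b)+h(b)$. Take two nodes joined by a heavy edge, with unary terms $f_1=3h-\varphi$ and $f_2=3\varphi-h$. Then $\tilde f_1(1)=-3$ and $\tilde f_2(1)=1$, so the only minimizer of $\tilde F$ is $(1,1)$. On the other hand $g_1(a)=g_2(a)=1$. For $b\ne a$, comparing $b$ with $a$ in~\eqref{eq:unary} gives $g_1(b)+g_2(b)\ge2$. So the only minimizer of $G$ is $(\oo,\oo)$.
\end{proof}

\begin{prop}
For the Potts metric with $k=3$, the conclusion of Theorem~\ref{th:main} fails if stability is removed from {\rm(R2)}.
\end{prop}
\begin{proof}
Let $\calL=\{a,b,c\}$, and let $X=[0,1]^2$ with the $\ell_1$ metric $\tilde d$. Put $\Lambda(\alpha,\beta)=\{a\}$ if $\alpha\beta=0$, and $\Lambda(\alpha,\beta)=\calL$ otherwise. Write $t_+=\max\{t,0\}$. For unary $f$, with $\mu=\min\{f(b),f(c)\}-f(a)$, put
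$$
\tilde f(\alpha,\beta)=\mu(\alpha+\beta)+(f(c)-f(b))_+\,(2\alpha-\beta)_++(f(b)-f(c))_+\,(2\beta-\alpha)_+.
$$
This relaxation is convex, so it is not exact by Proposition~\ref{prop:notexact}(a).

Let $y$ minimize $\tilde F$, and let $U=\{i\mid\Lambda(y_i)=\{a\}\}$. Given $x$, obtain $x^*$ by assigning $a$ to all of $U$. Each node $i\in U$ with $x_i\ne a$ will move in a direction $\xi_i$ of unit length:
\begin{itemize}
\item if $y_i=(0,0)$, then $\xi_i=(\frac13,\frac23)$ for $x_i=b$ and $\xi_i=(\frac23,\frac13)$ for $x_i=c$;
\item otherwise $\xi_i$ is the unit vector of the coordinate in which $y_i$ vanishes.
\end{itemize}
All other nodes have $\xi_i=0$. We check that for each term $f$, the derivative of $\tilde f$ at $y$ in direction $\xi$ is at most $f(x)-f(x^*)$. If no node of the term moves, both are zero.

For a unary term at a moving node, the derivative is $f(x_i)-f(a)$ at the origin and at most $\mu$ elsewhere. For an edge from a moving node to a node outside $U$, it is $-1$. For an edge inside $U$ the required bound is $[x_i\ne x_j]$. If exactly one end moves, then $x_i\ne x_j$ and the derivative is at most $1$. If both move from the origin, it is $\frac23[x_i\ne x_j]$. If both move and they are not both at the origin, it is $0$ or $-2$. Summing over the terms and using the minimality of $y$ gives $F(x^*)\le F(x)$. So the relaxation is persistent.

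Take two nodes joined by a heavy edge, with unary terms $f_1=(0,-1,3)$ and $f_2=(0,3,-1)$ on $(a,b,c)$. The functions $\tilde f_1,\tilde f_2$ are Lipschitz, so the two nodes coincide in every minimizer. Since $\tilde f_1+\tilde f_2\ge2(\alpha+\beta)$, both lie at the origin and receive the label $a$. But $g_1+g_2=(2,3,3)$ on $(a,b,c)$, so the only minimizer of $G$ is $(\oo,\oo)$.
\end{proof}

\section{Conclusions}

For gate-free metric energies, including the Potts model, the star with one extra label is as strong as any regular persistent relaxation that is not exact. Its minimizer can be computed with $O(\log k)$ maxflows. A tractable method that labels more nodes must give up the term-by-term form or regularity.

Two cases remain open. For metrics with nontrivial gated sets, Lemma~\ref{lem:gated} still restricts what a relaxed label can mean, but we do not know whether a best relaxation exists. For terms without a potential, Theorem~\ref{th:structure} gives a necessary condition that we have not matched by an algorithm. It would also be useful to measure how many pixels~\eqref{eq:G} labels on truncated linear stereo energies; we have not run such experiments.

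\end{document}
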